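# The rate of approximation of holonomic measures by integral cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holonomic measure can be pictured as a closed surface that is allowed to be diffuse. Consider one on a closed manifold, with codimension $p\ge2$, mass $k\ge1$ and integral homology class. We show that some homologous integral cycle has the same action up to $O(k^{1-2/(3p+2)})$ for a given $C^{1,1}$ parametric Lagrangian, and up to $O(k^{1-1/(2p+1)})$ for a given Lipschitz one. In particular, Federer's formula for the stable norm holds with a power saving on every closed Riemannian manifold.

When $p$ is a multiple of three, the savings cannot exceed $1/p$ and $1/(2p)$, respectively. On explicit nilmanifolds the error has order $k^{1-1/p}$, up to a logarithm, for the volume, and order exactly $k^{1-1/(2p)}$ for a convex Lipschitz Lagrangian.

## 1 Introduction

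Let $M$ be a closed Riemannian manifold of dimension $d$. A class $h\in H_n(M;\mathbb Z)$ has two natural sizes. One is the least mass $\mathbf M_{\mathbb Z}(h)$ of an integral cycle in it. The other is its stable norm $\|h\|$, the least mass of a real cycle, or equivalently of a holonomic measure. Federer [12] proved that $\mathbf M_{\mathbb Z}(kh)/k\to\|h\|$. The variational theory of Ríos-Zertuche [16] rests on a related fact: every holonomic measure is a limit of cycles.

Neither statement says how much is lost when a measure is replaced by an actual surface. We prove in Section 4 that, in every codimension $p=d-n\geq2$ and for all $h$,
$$0\le \mathbf M_{\mathbb Z}(h)-\|h\|\le C\,(1+\|h\|)^{1-\frac{2}{3p+2}}. \tag{1}$$
This is a special case of an approximation theorem for arbitrary holonomic measures and Hölder parametric Lagrangians (Theorem 3). It needs no convexity, and no regularity of the measure. We also obtain a rate for the least area bounded by multiples of a given boundary.

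For curves the difference in (1) is bounded, and for hypersurfaces of orientable manifolds it vanishes. In Section 5 we show that in general the saving has to be of order $1/p$. For each $p$ divisible by three we give a nilmanifold of dimension $2p$ and a class $h$ of codimension $p$ with
$$c\,k^{1-\frac1p}\le \mathbf M_{\mathbb Z}(kh)-\|kh\|\le C\,k^{1-\frac1p}\log (2k). \tag{2}$$
For these $p$, the best saving valid for all metrics thus lies between $2/(3p+2)$ and $1/p$. For Lipschitz Lagrangians we find that it lies between $1/(2p+1)$ and $1/(2p)$. We do not determine the exact values, nor whether a logarithm is needed in (2).

Section 1.1 illustrates the construction and Section 1.2 discusses earlier work. Section 2 contains two filling estimates, and Section 3 contains the definitions.

### 1.1 Introductory example: throwing discs on a torus

Think of a holonomic measure $V$ on $\mathbb R^d/\mathbb Z^d$ as a cloud of oriented tangent planes $(x,P)$, of total mass $k$. Pick $(x,P)$ at random according to $V$, and cut the ball $B(x,r)$ with a random plane parallel to $P$. Let $S$ be the sum of about $k/r^n$ independent discs of this kind.

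The expectation of $S$ is the current of $V$ averaged over translations of size $r$, so it has no boundary. The linear term of a Lagrangian averages to zero over a ball. Hence, for a smooth Lagrangian, the expected action of $S$ differs from that of $V$ by $O(kr^2)$.

The surface $S$ itself has a boundary of mass about $k/r$, which is larger than the mass of $S$. But this boundary is a sum of independent spheres of codimension $p+1$ with mean zero. We will see that it can be filled by an integral current of mass $O((k/r)^{p/(p+1)})$. The two errors balance at $r=k^{-1/(3p+2)}$, and this gives the exponent in (1).

### 1.2 Related literature

For $n=1$, the approximation of closed measures by closed curves is treated by Bangert [4] and Bernard [5], and the boundedness of the error in (1) is Burago's theorem [6]. The case of hypersurfaces is in [12]. For general $n$, the density of cycles among holonomic measures is stated in [16, §3.2] and proved in [17]. Surfaces with a prescribed distribution of tangent planes were also constructed by Burago and Ivanov [7]. These approximation results are qualitative, and we know of no earlier general rate for $2\le n\le d-2$.

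That a multiple of a boundary can be filled more economically than the boundary itself goes back to L. C. Young; see Morgan [15] and White [18]. R. Young [19] bounded the gain for each fixed multiple. Liu [13] found open sets of metrics for which $\mathbf M_{\mathbb Z}(h)>\|h\|$ for a fixed class $h$. In (2) the metric is fixed and the class grows.

Several of our tools have precedents.

- The exponent in Lemma 1 is that of optimal matching [1], which Manin [14] extended to fillings of random cycles. Green's operator is used for matching in [3].
- The rounding step in Lemma 2 is familiar from quantitative topology [8].
- Calibrations of $\mathbb R^6$ with exactly two calibrated planes appear in [9]. Lemma 10 uses the argument of Morgan's torus lemma; see [10].
- Lemma 11 is a quantitative relative of the Frobenius theorem for integral currents [2].
- The cycles of Lemma 12 are modelled on the vortex lattices of Ginzburg–Landau theory.

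## 2 Filling random boundaries

Throughout, $M$ is a closed smooth Riemannian manifold of dimension $d$, $n\ge1$, and $p=d-n\ge2$. We embed $M$ isometrically in $\mathbb R^N$ and denote by $\pi$ the nearest point projection from a fixed tubular neighborhood. Unless otherwise stated, positive constants $c,C$ depend only on these data.

### 2.1 Currents

We follow the terminology of [11]. The mass of a current $R$ is $\mathbf M(R)$, and its mass measure is $|R|$. We write $R\sim_{\mathbb R}R'$ if $R-R'$ is the boundary of a normal current in $M$, and $R\sim_{\mathbb Z}R'$ if it is the boundary of an integral current in $M$. Normal and integral currents compute the real and integral homology of compact manifolds and of finite polyhedral pairs.

We use the following form of the **deformation theorem** [11, 4.2.9]. For $t>0$, a normal $n$-current $W$ in $\mathbb R^N$ can be written as $W=U+E+\partial F$, where $U$ is a real combination of $n$-cubes of the grid of side $t$, and
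$$\mathbf M(U)\le C(\mathbf M(W)+t\,\mathbf M(\partial W)),\qquad \mathbf M(E)\le Ct\,\mathbf M(\partial W),\qquad \mathbf M(F)\le Ct\,\mathbf M(W).$$
All three currents are normal and lie within distance $Ct$ of $\operatorname{supp}W$. If $W$ is integral, so are $U$, $E$ and $F$. The current $E$ is swept out by $\partial W$, and it is integral as soon as $\partial W$ is an integral Lipschitz chain.

### 2.2 Real fillings

**Lemma 1.** *Let $0<r\le1$. Let $D_1,\dots,D_J$ be independent, identically distributed random normal $n$-currents in $M$ such that*
$$\mathbf M(D_i)\le ar^n,\qquad \mathbf M(\partial D_i)\le ar^{n-1},\qquad |\partial D_i|(B(x,u))\le au^{n-1}$$
*for all balls $B(x,u)$. Let $S=\sum D_i$. Then there is a random normal current $W\sim_{\mathbb R}S-\mathbb ES$ such that, for $0<t\le1$,*
$$\mathbb E\,\mathbf M(W)\le Ca\left(Jr^{n-1}t+\big(Jr^{n-1}t^{1-p}\big)^{1/2}\right).$$

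*Proof.* Use the metric to identify currents with distributional forms, so that $\partial=d^*$. Let $\Pi$ be the projection onto harmonic forms, let $\Delta^{-1}$ be Green's operator, and put
$$\mathcal KR=d\Delta^{-1}\partial R+\Pi R.$$
The operator $d\Delta^{-1}$ is pseudodifferential of order $-1$, so its kernel is bounded by $C\operatorname{dist}(x,y)^{1-d}$. Thus $\mathcal KR$ is an integrable form when $R$ is normal. By the Hodge decomposition, $R-\mathcal KR=\partial d\Delta^{-1}R$. This is a cycle of finite mass that vanishes on closed forms, so $\mathcal KR\sim_{\mathbb R}R$. We take
$$W=\mathcal K(S-\mathbb ES)=\sum_i(\mathcal KD_i-\mathbb E\,\mathcal KD_i).$$

Write $\mathcal KD_i=W_i'+W_i''$, where $W_i'$ is the contribution of the part of the kernel of $d\Delta^{-1}$ with $\operatorname{dist}(x,y)\le t$. Then
$$\|W_i'\|_{L^1}\le Ca\,t\,r^{n-1}.$$
The contribution of the part with $u<\operatorname{dist}(x,y)\le2u$ is bounded by $Cau^{1-d}u^{n-1}=Cau^{-p}$ in $L^\infty$, and by $Caur^{n-1}$ in $L^1$. Its $L^2$ norm is therefore at most $Ca(r^{n-1}u^{1-p})^{1/2}$. Since $p\ge2$, these bounds form a convergent geometric series over $u=t,2t,4t,\dots$. Also $\|\Pi D_i\|_{L^2}\le Car^n$. Hence
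$$\|W_i''\|_{L^2}\le Ca\,(r^{n-1}t^{1-p})^{1/2}.$$
We estimate $\sum(W_i'-\mathbb EW_i')$ by the triangle inequality. For the other sum, independence gives
$$\mathbb E\Big\|\sum_i(W_i''-\mathbb EW_i'')\Big\|_{L^2}^2\le J\,\mathbb E\|W_1''\|_{L^2}^2 .$$
Since $M$ has finite volume, the lemma follows. ∎

### 2.3 Integral fillings

**Lemma 2.** *There is $t_0>0$ with the following property. Let $R$ be an integral Lipschitz $n$-chain in $M$, and let $W\sim_{\mathbb R}R$. For $0<t\le t_0$ there is an integral current $W^*\sim_{\mathbb Z}R$ with*
$$\mathbf M(W^*)\le C\big(\mathbf M(W)+t\,\mathbf M(\partial R)+t^{-p}\big).$$

*Proof.* Write $W=U+E+\partial F$ by the deformation theorem. Since $\partial W=\partial R$, the current $E$ is integral. Let $K$ be the complex of grid cubes that meet the $Ct$-neighborhood of $M$. It contains all these currents and has at most $Ct^{-d}$ cells. If $t_0$ is small, it lies in the domain of $\pi$.

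The integral current $R-E$ has boundary $\partial U$, which lies in the $(n-1)$-skeleton of $K$. Hence
$$R-E=U_0+\partial F_0,$$
where $U_0$ is a cubical chain of $K$ with integer coefficients and $F_0$ is an integral current in $K$. We need no bound on their masses. The real cubical cycle
$$U-U_0=(W-R)+\partial(F_0-F)$$
is null-homologous in $K$. So $U-U_0=\partial A$ for a real cubical $(n+1)$-chain $A$ of $K$.

Let $A^*$ be obtained by rounding each coefficient of $A$ to a nearest integer. Then $\mathbf M(\partial(A^*-A))\le Ct^{-d}t^n=Ct^{-p}$. Put
$$W^*=\pi_\#(E+U_0+\partial A^*)=\pi_\#\big(E+U+\partial(A^*-A)\big).$$
The first expression shows that $W^*$ is integral and that $R-W^*=\partial\pi_\#(F_0-A^*)$. The second gives the bound on its mass. ∎

## 3 Preliminaries on holonomic measures

### 3.1 Setting

**Lagrangians.** Let $G\to M$ be the bundle of oriented tangent $n$-planes, regarded as unit simple $n$-vectors. A *Lagrangian* is a continuous function $L$ on $G$. We extend it to all simple $n$-vectors by positive homogeneity of degree one. Thus all our Lagrangians are parametric. The volume is $L\equiv1$ on $G$, and every $n$-form is a Lagrangian.

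For $0<s\le1$ we denote by $\|L\|_s$ the norm of $C^{0,s}(G)$, and for $1<s\le2$ the norm of $C^{1,s-1}(G)$. So $s=1$ means Lipschitz and $s=2$ means $C^{1,1}$.

**Actions.** A finite positive measure $V$ on $G$ has mass $V(G)$, action $A_L(V)=\int L\,dV$, and current $T_V(\omega)=\int\omega\,dV$. The action of an integral current $\Sigma$ is $A_L(\Sigma)=\int L(\vec\Sigma)\,d|\Sigma|$. Comparing multiplicities pointwise gives
$$|A_L(\Sigma+\Sigma')-A_L(\Sigma)|\le\sup_G|L|\;\mathbf M(\Sigma'). \tag{3}$$

### 3.2 Holonomic measures and least actions

We call $V$ *holonomic* if $\partial T_V=0$, and we write $[V]\in H_n(M;\mathbb R)$ for the class of $T_V$. For an integral class $h$, the equation $[V]=h$ refers to the image of $h$ in real homology.

In [16], a holonomic measure is a probability $\mu$ on $TM\oplus\dots\oplus TM$ that has finite mass and annihilates exact $n$-forms. Weighting $\mu$ by $|v_1\wedge\dots\wedge v_n|$ and projecting to $G$ gives a holonomic measure in our sense, with the same mass, class and parametric actions. All of ours arise in this way, by a measurable choice of suitably scaled frames.

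For $L>0$ and $h\in H_n(M;\mathbb Z)$, let
$$\beta_L(h)=\min\{A_L(V):V\text{ holonomic},\ [V]=h\},$$
$$\beta_L^{\mathbb Z}(h)=\inf\{A_L(\Sigma):\Sigma\text{ an integral cycle in }h\}.$$
The minimum exists by weak* compactness, and $\beta_L\le\beta_L^{\mathbb Z}$.

An $n$-vector of unit mass norm is a convex combination of unit simple $n$-vectors. Hence every current $T$ of finite mass equals $T_V$ for some $V$ of mass $\mathbf M(T)$. For the volume we therefore have $\beta_L(h)=\|h\|$ and $\beta^{\mathbb Z}_L(h)=\mathbf M_{\mathbb Z}(h)$.

## 4 Approximation by integral cycles

### 4.1 Cycles

Fix $0<s\le2$, on which constants may now depend, and put
$$\gamma=\frac{s}{(s+1)p+s}.$$
Thus $\gamma=1/(2p+1)$ for $s=1$, and $\gamma=2/(3p+2)$ for $s=2$.

**Theorem 3.** *Let $V$ be a holonomic measure of mass $k$ with $[V]=h\in H_n(M;\mathbb Z)$. Let $L_1,L_2,\dots$ be Lagrangians with $\sum_j\|L_j\|_s\le1$. Then there is an integral cycle $\Sigma$ in the class $h$ such that*
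$$\sum_j|A_{L_j}(\Sigma)-A_{L_j}(V)|\le C\,(1+k)^{1-\gamma}.$$
*The constant does not depend on $V$, $h$ or the $L_j$.*

**Theorem 4.** *If $L>0$ and $\|L\|_s<\infty$, there is a constant $C_L$ such that, for all $h\in H_n(M;\mathbb Z)$,*
$$0\le\beta_L^{\mathbb Z}(h)-\beta_L(h)\le C_L\,(1+\|h\|)^{1-\gamma}.$$
*In particular, (1) holds.*

**Remark 5.** Theorem 4 applies to the volume of any Hölder continuous Riemannian metric, and (1) holds for $C^{1,1}$ metrics. Theorem 3 also applies to a holonomic measure $V$ whose class is not integral. One multiplies $V$ by a large number and adds a holonomic measure of bounded mass to reach an integral class.

Both theorems follow from a statement that allows boundaries.

**Proposition 6.** *There is $r_0>0$ with the following property. Let $V$ be a measure on $G$ of mass $k\ge1$, and let $R_0$ be an integral Lipschitz chain with $T_V\sim_{\mathbb R}R_0$. Let $\sum_j\|L_j\|_s\le1$ and $k^{-1/p}\le r\le r_0$. Then there is an integral current $\Sigma\sim_{\mathbb Z}R_0$ with*
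$$\sum_j|A_{L_j}(\Sigma)-A_{L_j}(V)|\le C\left(kr^s+(k/r)^{p/(p+1)}+r\,\mathbf M(\partial R_0)\right).$$

*Proof.* Let $\kappa$ be the volume of the unit ball of $\mathbb R^N$ divided by that of the unit ball of $\mathbb R^{N-n}$. If $r_0$ is small, then $k/(\kappa r^n)\ge1$. After increasing $r$ by a factor of at most two, we may assume that $J=k/(\kappa r^n)$ is an integer.

*The discs.* Choose $(x,P)\in G$ with law $V/k$. Then choose $y$ uniformly in the ball of radius $r$ in $P^\perp\subset\mathbb R^N$. Let $\widetilde D$ be the flat disc $(x+y+P)\cap B(x,r)$, oriented by $P$, and let $D=\pi_\#\widetilde D$.

On $B(x,r)$, the differential of $\pi$ is close to the orthogonal projection onto $T_xM$, which contains $P$. So $\pi$ is $2$-bi-Lipschitz on $\widetilde D$ if $r_0$ is small. It follows that $D$ satisfies the hypotheses of Lemma 1 with $a\le C$.

Let $S=D_1+\dots+D_J$ be a sum of independent copies of $D$. Let $\mathbb E_b$ denote the average over $b$ in the ball $B(0,r)\subset\mathbb R^N$. By Fubini's theorem, for every Lagrangian $L$,
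$$J\,\mathbb EA_L(D)=\int_G\mathbb E_b\,L\big(\pi(x+b),\,d\pi_{x+b}P\big)\,dV(x,P). \tag{4}$$

*Their action.* Formula (4) shows that $\mathbb E|D|$ is absolutely continuous, because $\pi$ is a submersion. So almost surely the discs overlap only in $\mathcal H^n$-null sets, and $A_L(S)=\sum_iA_L(D_i)$.

As a function of $b$, the integrand in (4) has Hölder norm of order $s$ at most $C\|L\|_s$, and it equals $L(x,P)$ at $b=0$. When $s>1$, its linear part averages to zero. Therefore
$$|\mathbb EA_L(S)-A_L(V)|\le C\|L\|_s\,kr^s .$$
By independence, the standard deviation of $A_L(S)$ is at most $C\|L\|_s\,r^n\sqrt J\le C\|L\|_s\sqrt k$. Since $\sqrt k\le(k/r)^{p/(p+1)}$, we obtain
$$\mathbb E\sum_j|A_{L_j}(S)-A_{L_j}(V)|\le C\left(kr^s+(k/r)^{p/(p+1)}\right). \tag{5}$$

*Their homology.* Applied to forms, (4) says that $\mathbb ES=\mathbb E_b\,(\pi_b)_\#T_V$, where $\pi_b(x)=\pi(x+b)$. The homotopy formula for the homotopies $(u,x)\mapsto\pi(x+ub)$, $0\le u\le1$, gives
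$$\mathbb ES\sim_{\mathbb R}T_V+H,\qquad \mathbf M(H)\le Cr\,\mathbf M(\partial R_0).$$

Put $t=(r/k)^{1/(p+1)}$. Then $t\le r$, because $kr^p\ge1$. Moreover $Jr^{n-1}\le Ck/r=Ct^{-p-1}$. Lemma 1 provides $W\sim_{\mathbb R}S-\mathbb ES$ with
$$\mathbb E\,\mathbf M(W)\le Ct^{-p}=C(k/r)^{p/(p+1)}. \tag{6}$$

*Closing up.* Fix an outcome for which the sum of the random variables in (5) and (6) is at most its expectation. We have
$$S-R_0\sim_{\mathbb R}W+H,\qquad\mathbf M(\partial S)\le Ct^{-p-1}.$$
We may assume $2r_0\le t_0$. Lemma 2 then gives an integral current $W^*\sim_{\mathbb Z}S-R_0$ with
$$\mathbf M(W^*)\le C\big(t^{-p}+r\,\mathbf M(\partial R_0)\big).$$
Take $\Sigma=S-W^*$. Then $\Sigma\sim_{\mathbb Z}R_0$, and the estimate follows from (3) and (5). ∎

*Proof of Theorem 3.* Let $R_0$ be a Lipschitz cycle in the class $h$, and let $r=k^{-1/((s+1)p+s)}$. For $k$ larger than some constant $k_0$, Proposition 6 applies, and
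$$kr^s=(k/r)^{p/(p+1)}=k^{1-\gamma}.$$
If $k\le k_0$, then $\|h\|\le k_0$. This leaves finitely many classes, and a fixed cycle in each of them will do. ∎

*Proof of Theorem 4.* A measure attaining $\beta_L(h)$ has mass at most $\|h\|\max L/\min L$. Apply Theorem 3 to it, with the single Lagrangian $L/\|L\|_s$. ∎

### 4.2 Multiples of a boundary

For a boundary $\Gamma$ in $\mathbb R^d$, let $F_{\mathbb Z}(\Gamma)$ and $F_{\mathbb R}(\Gamma)$ be the least masses of integral and of normal currents bounded by $\Gamma$.

**Proposition 7.** *Let $\Gamma$ be the boundary of an integral Lipschitz $n$-chain in $\mathbb R^d$, with $p=d-n\ge2$. Then, for all integers $k\ge1$,*
$$0\le F_{\mathbb Z}(k\Gamma)-kF_{\mathbb R}(\Gamma)\le C_\Gamma\,k^{1-\frac1{2p+1}}.$$

*Proof.* We may assume that $\Gamma\ne0$, that $k$ is large, and that $\Gamma=\partial R$ for a Lipschitz chain $R$ in a cube $[0,a]^d$. Projecting onto the cube, we find a least real filling $T_V$ of $\Gamma$ inside it, with $V(G)=F_{\mathbb R}(\Gamma)$.

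Regard the cube as a subset of the flat torus $\mathbb R^d/2a\mathbb Z^d$. Apply Proposition 6 to $kV$ and $kR$, with the volume as Lagrangian, $s=1$ and $r=k^{-1/(2p+1)}$. This gives an integral filling of $k\Gamma$ in the torus with the required mass. Folding each circle factor onto $[0,a]$ moves it into the cube, fixes $\Gamma$, and does not increase mass. ∎

## 5 Examples

### 5.1 A family of nilmanifolds

Let $n=3j$, and divide the indices $1,\dots,n$ into consecutive triples. For an index $a$, let $a'$ and $a''$ be the next two indices of its triple, in cyclic order. Let $\mathsf H=\mathbb R^n\times\mathbb R^n$ be the group with product
$$(x,y)(\tilde x,\tilde y)=\big(x+\tilde x,\ (y_a+\tilde y_a+x_{a'}\tilde x_{a''})_a\big).$$
Let $M_j$ be its quotient by the left action of the integer points. Then $M_j=(M_1)^j$ has dimension $2n$, so $p=n$. It is a torus bundle over $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with projection $x$.

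The forms $dx_a$ and $\theta_a=dy_a-x_{a'}dx_{a''}$ are left invariant. Let $X_a,Y_a$ be the dual vector fields. The $Y_a$ are central, and $[X_{a'},X_{a''}]=Y_a$. We use the metric
$$\sum_a\big(dx_a^2+\tfrac12\theta_a^2\big).$$

Let $\epsilon$ range over the $2^j$ sign vectors in $\{\pm1\}^n$ that are constant on triples. Put
$$Z_a^\epsilon=\epsilon_aX_a+Y_a,\qquad P_\epsilon=(2/3)^{n/2}\,Z_1^\epsilon\wedge\dots\wedge Z_n^\epsilon .$$
Each $P_\epsilon$ is a field of oriented $n$-planes. These fields are not integrable, since $[Z^\epsilon_{a'},Z^\epsilon_{a''}]=Y_a$. Define
$$L_*(\xi)=|\xi|+\operatorname{dist}\big(\xi,\operatorname{span}\{P_\epsilon\}\big).$$
This is a Lipschitz Lagrangian, and it is the restriction of a norm on $\Lambda^nTM_j$.

**Theorem 8.** *There are a class $h\in H_n(M_j;\mathbb Z)$ and constants $c,C>0$ such that, for all integers $k\ge1$,*
$$c\,k^{1-\frac1p}\le\mathbf M_{\mathbb Z}(kh)-\|kh\|\le C\,k^{1-\frac1p}\log(2k),$$
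$$c\,k^{1-\frac1{2p}}\le\beta^{\mathbb Z}_{L_*}(kh)-\beta_{L_*}(kh)\le C\,k^{1-\frac1{2p}}.$$

**Remark 9.** Consider the class $kh\times[\mathbb T^a]\times[\mathrm{point}]$ in $M_j\times\mathbb T^a\times\mathbb T^b$. Its least integral and real masses are those of $kh$. One inequality follows by taking products, and the other by projecting away $\mathbb T^b$ and slicing over $\mathbb T^a$. So the first estimate of Theorem 8, with exponent $1-1/(3j)$, occurs whenever both the dimension and the codimension of the class are at least $3j$.

We prove the theorem after three lemmas. Define the *tilt* of $\xi\in G$ by
$$\tau(\xi)=\min_\epsilon|\xi-P_\epsilon|.$$

### 5.2 The calibration

On $M_1$, let
$$\omega_1=\sqrt{3/8}\,\big(\theta_1\wedge dx_2\wedge dx_3+dx_1\wedge\theta_2\wedge dx_3+dx_1\wedge dx_2\wedge\theta_3\big).$$
It is closed, because $d\theta_a=-dx_{a'}\wedge dx_{a''}$. On $M_j$, let $\omega$ be the wedge product of the $j$ copies of $\omega_1$.

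**Lemma 10.** *On $G$ we have*
$$c\tau^2\le1-\omega\le C\tau^2\qquad\text{and}\qquad c\tau\le L_*-\omega\le C\tau.$$

*Proof.* Let $E_a=\operatorname{span}(X_a,Y_a)$. These planes are mutually orthogonal, and $\omega$ has degree exactly one in each of them.

*Product planes.* Consider first $\xi=u_1\wedge\dots\wedge u_n$, with $u_a=\cos t_a\,X_a+\sqrt2\sin t_a\,Y_a$. Then $\omega(\xi)$ is the product, over the triples, of the factors $\frac{\sqrt3}2g$, where
$$g=\sin t_1\cos t_2\cos t_3+\cos t_1\sin(t_2+t_3).$$
With $v=\cos(t_2+t_3)$, we have
$$g^2\le(\cos t_2\cos t_3)^2+1-v^2\le\tfrac14(1+|v|)^2+1-v^2\le\tfrac43 .$$
Equality forces $t_2\equiv t_3$ modulo $\pi$. Since $g$ is symmetric, all three angles then agree modulo $\pi$, and maximizing $3|\sin t|\cos^2t$ gives $\tan t=\pm1/\sqrt2$. So on these planes $\omega\le1$, with equality exactly at the $P_\epsilon$.

*All planes.* We prove the same assertion for the planes $u_1\wedge\dots\wedge u_i\wedge\zeta$, with $u_a\in E_a$ and $\zeta$ in $E_{i+1}\oplus\dots\oplus E_n$, by downward induction on $i$. The case $i=n-1$ has just been treated.

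For $i\le n-2$, the singular value decomposition of the projection of $\zeta$ to $E_{i+1}$ gives
$$\zeta=(\cos\alpha\,e_1+\sin\alpha\,f_1)\wedge(\cos\beta\,e_2+\sin\beta\,f_2)\wedge\eta,\qquad \alpha,\beta\in[0,\pi/2].$$
Here $e_1,e_2$ is an orthonormal basis of $E_{i+1}$, while $f_1,f_2$ and a basis of $\eta$ are orthonormal and perpendicular to $E_{i+1}$. Hence
$$\omega(\xi)=\cos\alpha\sin\beta\;\omega(\xi_1)+\sin\alpha\cos\beta\;\omega(\xi_2),$$
where $\xi_1$ and $\xi_2$ are obtained by replacing $\zeta$ with $e_1\wedge f_2\wedge\eta$ and $f_1\wedge e_2\wedge\eta$. The induction hypothesis applies to both, so $\omega(\xi)\le\sin(\alpha+\beta)\le1$.

Suppose equality holds. If both coefficients were positive, $\xi_1$ and $\xi_2$ would be two of the $P_\epsilon$ meeting in dimension $n-2$. But distinct $P_\epsilon$ meet in dimension at most $n-3$. So one coefficient equals $1$, and $\xi$ is one of the $P_\epsilon$.

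*Second order.* Write $P_\epsilon=\bigwedge u_a$, and let $w_a=\partial u_a/\partial t_a$. Nearby planes are spanned by $\xi_A=\bigwedge_a(u_a+\sum_bA_{ab}w_b)$. At $P_\epsilon$, the derivative $\partial_{t_a}\partial_{t_b}\,\omega$ with $a\ne b$ equals $-\frac12$ if $a,b$ lie in the same triple, and $0$ otherwise. Therefore
$$|\xi_A|-\omega(\xi_A)=\tfrac12|A|^2+\tfrac12\sum(A_{aa}A_{bb}-A_{ab}A_{ba})+O(|A|^3),$$
where the sum runs over pairs $a<b$ in a common triple. The quadratic part is at least $\frac14|A|^2$. With compactness, this proves the first assertion.

For the second, use the basis formed by the vectors $\pm X_a+Y_a$. The tangent space to the Grassmannian at $P_\epsilon$ involves only monomials that differ from $P_\epsilon$ in at most one factor. The other $P_{\epsilon'}$ differ from it in at least three. So this tangent space meets $\operatorname{span}\{P_{\epsilon'}\}$ only at $0$, and $L_*-1$ is comparable to $\tau$ near $P_\epsilon$. Away from these planes, we use $1-\omega\ge c$. ∎

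### 5.3 The lower bound

**Lemma 11.** *Every integral $n$-cycle $\Sigma$ in $M_j$ with $\mathbf M(\Sigma)\ge1$ satisfies*
$$A_\tau(\Sigma)\ge c\,\mathbf M(\Sigma)^{1-\frac1{2n}} .$$

*Proof.* Put $\mu=|\Sigma|$, $m=\mathbf M(\Sigma)$ and $\Theta=A_\tau(\Sigma)$. Split $\mu=\sum\mu_\epsilon$ according to which $P_\epsilon$ is nearest to $\vec\Sigma$. The idea is that small tilt makes $\mu$ nearly invariant under translations, while an integral cycle is sparse at scale $m^{-1/n}$.

*Step 1: for smooth $f$,*
$$\Big|\int Z_a^\epsilon f\,d\mu_\epsilon\Big|\le C\|f\|_{C^1}\Theta. \tag{7}$$
Let $\zeta_b=\frac12(\theta_b+\epsilon_bdx_b)$ and $\psi=\bigwedge_{b\ne a}\zeta_b$. If $\epsilon'\ne\epsilon$, at least two factors of $\psi$ vanish on $P_{\epsilon'}$. So both $\psi$ and $d\psi$ restrict to zero on $P_{\epsilon'}$.

On $P_\epsilon$ we have $\zeta_b=\epsilon_bdx_b$. The term of $d\psi$ in which $\zeta_b$ is differentiated then contains no $dx_b$, so $d\psi$ vanishes on $P_\epsilon$ too. Thus $d(f\psi)$ is zero on $P_{\epsilon'}$, and on $P_\epsilon$ it is a nonzero constant times $Z_a^\epsilon f$. Now (7) follows from $\Sigma(d(f\psi))=0$, on replacing $\vec\Sigma$ by the nearest of these planes.

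*Step 2: translations.* The group $\mathsf H$ acts on $M_j$ on the right and preserves the probability measure $dz=dx\,dy$. Write $f^g(z)=f(zg)$. Fix $r_*\geq1$ so large that any two points of $M_j$ are related by some $\exp v$ with $|v|\le r_*/4$. We claim that
$$\Big|\int(f^{\exp v}-f)\,d\mu\Big|\le C|v|^{1/2}\|f\|_{C^1}\Theta\qquad\text{for }|v|\le r_*. \tag{8}$$
Fix $\epsilon$. The commutator of $\exp(tZ^\epsilon_{a'})$ and $\exp(t'Z^\epsilon_{a''})$ is $\exp(tt'Y_a)$. Hence $\exp v$ is a product of a bounded number of elements $\exp(tZ_a^\epsilon)$ with $|t|\le C|v|^{1/2}$. Bounded translations change $C^1$ norms by bounded factors. Integrating (7) along these flows gives (8) for $\mu_\epsilon$, and we sum over $\epsilon$.

*Step 3: a test function.* Let $\delta\in(0,1)$ be a small constant, to be chosen below, and let $\ell=c_1\delta m^{-1/n}$. The deformation theorem with grid size $\delta\ell$ gives
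$$\Sigma=\pi_\#U+\partial\pi_\#F,\qquad\mathbf M(F)\le C\delta\ell m.$$
Since $U$ has integer coefficients, it consists of at most $Cm(\delta\ell)^{-n}$ cubes. The $2\ell$-neighborhood of $\pi(\operatorname{supp}U)$ in $M_j$ therefore has measure at most $Cm(\delta\ell)^{-n}\ell^{2n}=Cc_1^n$. We fix $c_1$ so that this is at most $\frac12$.

There is then a smooth function $0\le f_0\le1$ that vanishes on $\pi(\operatorname{supp}U)$ and satisfies $\int f_0\,dz\ge\frac12$ and $\|f_0\|_{C^1}\le C/\ell$. We have
$$\Sigma(f_0\omega)=(\pi_\#F)(df_0\wedge\omega)\le C\delta m.$$
Since $1-\omega\le C\tau$, it follows that
$$\int f_0\,d\mu\le C\delta m+C\Theta. \tag{9}$$
The constants here do not depend on $\delta$.

*Step 4: smoothing.* Let $\chi$ be a smooth probability density on the Lie algebra, supported in the closed unit ball and positive in its interior. Put $r_i=2^i\ell$ and
$$f_i=\int f_{i-1}^{\exp(r_iv)}\,\chi(v)\,dv,\qquad i=1,\dots,I,$$
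where $r_I\in(r_*/2,r_*]$. Then $0\le f_i\le1$ and $\int f_i\,dz\ge\frac12$. Letting derivatives fall on $\chi$ gives $\|f_i\|_{C^1}\le C/r_i$.

By the choice of $r_*$, we have $f_I\ge c_2$ everywhere, with $c_2>0$ independent of $\delta$ and $\Sigma$. So (8) and (9) give
$$c_2m\le\int f_0\,d\mu+C\Theta\sum_{i=1}^Ir_i^{-1/2}\le C\delta m+C\ell^{-1/2}\Theta .$$
Choose $\delta$ with $C\delta\le c_2/2$. Then $\Theta\ge cm\ell^{1/2}$, which is the assertion. ∎

### 5.4 The upper bound

Let $V_0$ be the measure on $G$ defined by
$$A_L(V_0)=\sum_\epsilon\int L(Z_1^\epsilon\wedge\dots\wedge Z_n^\epsilon)\,dz.$$
It is carried by the planes $P_\epsilon$.

**Lemma 12.** *The measure $V_0$ is holonomic. For each integer $q\ge1$ there is an integral cycle $\Sigma_q$ with real class $8^jq^{2n}[V_0]$ such that*
$$A_\tau(\Sigma_q)\le Cq^{2n-1},\qquad A_{\tau^2}(\Sigma_q)\le Cq^{2n-2}\log(2q).$$

*Proof.* It is enough to treat $j=1$, with the additional bound $\mathbf M(\Sigma_q)\le Cq^6$. The general case then follows by taking products, since the tilt of a product of planes is at most the sum of their tilts.

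Orient $M_1$ by $dx_1\wedge dx_2\wedge dx_3\wedge\theta_1\wedge\theta_2\wedge\theta_3$. Then $T_{V_0}(\psi)=\int\psi\wedge\Phi$, where
$$\Phi=\bigwedge_a(\theta_a-dx_a)-\bigwedge_a(\theta_a+dx_a).$$
Every term of $\Phi$ contains a factor $dx_a$, and $dx_a\wedge d\theta_b=0$ for $b\ne a$. So $\Phi$ is closed, and $V_0$ is holonomic.

*The surfaces.* Let
$$\vartheta(\sigma,t,y)=e^{2\pi iy}\sum_{\nu\in\frac12+\mathbb Z}e^{-\pi(\sigma+\nu)^2+2\pi i\nu t}.$$
This function is invariant under each of
$$(\sigma,t,y)\mapsto(\sigma+1,t,y+t),\qquad y\mapsto y+1,\qquad(\sigma,t)\mapsto(-\sigma,-t),$$
and it changes sign under $t\mapsto t+1$. The sum is $e^{-\pi\sigma^2}$ times a Jacobi theta function of $t+i\sigma$. Its zeros are simple, and they are the points with $\sigma\in\mathbb Z$ and $t\in\frac12+\mathbb Z$.

Put $m=2q^2$ and
$$u_a=\tfrac1\pi\arg\vartheta(qx_{a'},qx_{a''},q^2y_a)\in\mathbb R/\mathbb Z .$$
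This is well defined on $M_1$, except over the family of lines
$$\Lambda_a=\{x\in\mathbb T^3:\ qx_{a'}\in\mathbb Z,\ qx_{a''}\in\tfrac12+\mathbb Z\}.$$
The three families are at distance at least $1/(2q)$ from one another. Let $\Lambda$ be their union.

We have $du_a=m\theta_a+\alpha_a$, where $\alpha_a$ is a periodic $1$-form in the variables $(x_{a'},x_{a''})$ with
$$|\alpha_a|\le C/\operatorname{dist}(x,\Lambda_a).$$
The coefficients of $\alpha_a$ are odd functions, so they have mean zero.

Over $\mathbb T^3\setminus\Lambda$, define
$$\Sigma^\pm=\{u_a=\pm mx_a\text{ for }a=1,2,3\}.$$
Each of these is an $m^3$-sheeted covering of $\mathbb T^3\setminus\Lambda$, and we orient it by the projection. Put $\Sigma_q=\Sigma^+-\Sigma^-$.

*Tilt and mass.* The tangent planes of $\Sigma^\pm$ are given by $\theta_a=\pm dx_a-\alpha_a/m$. Let
$$w(x)=\frac{1}{q^2\operatorname{dist}(x,\Lambda)}.$$
The tilt of $\Sigma^+$ and of $-\Sigma^-$ is at most $C\min(1,w)$. At each point, at least two of the forms $\alpha_a/m$ are bounded by a constant, so the area element is at most $C(1+w)\,dx$.

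Every point of $\mathbb T^3$ is within $1/q$ of $\Lambda$, and the $\varrho$-neighborhood of $\Lambda$ has volume at most $Cq^2\varrho^2$. Hence
$$\int w\,dx\le\frac Cq,\qquad\int\min(w,w^2)\,dx\le\frac{C\log(2q)}{q^2}.$$
Multiplying by the number of sheets gives the bounds on $\mathbf M(\Sigma_q)$, $A_\tau(\Sigma_q)$ and $A_{\tau^2}(\Sigma_q)$.

*The boundaries cancel.* By symmetry, it suffices to look near a line of $\Lambda_1$. There $u_2$ and $u_3$ are smooth, and their two equations determine $y_2,y_3$ locally as smooth functions of $x$. On the line itself, $mx_2$ and $mx_3$ are integers. So for both signs these equations cut out the same surface over the line,
$$B=\{u_2=u_3=0\},$$
with local coordinates $(x_1,y_1)$.

In suitably oriented polar coordinates $(\varrho,\varphi)$ around the line, $u_1=my_1+\varphi/\pi$ plus a smooth function of $(x_2,x_3)$. Thus $\Sigma^\pm$ is parametrized by $(x_1,\varrho,\varphi)$, smoothly up to $\varrho=0$. Its boundary is the image of $\{\varrho=0\}$ in $B$ under
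$$(x_1,\varphi)\longmapsto\Big(x_1,\ \pm x_1-\frac{\varphi}{m\pi}+\text{const}\Big).$$
Taken over all sheets, these maps cover $B$ twice, and their Jacobian does not depend on the sign $\pm$. Therefore $\partial\Sigma^+=\partial\Sigma^-$, and $\Sigma_q$ is an integral cycle.

*The class.* The cycle $\Sigma_q$ is homologous to the average of its translates in the $y$ directions. By the coarea formula, this average is the current of the form
$$\bigwedge_a(du_a-m\,dx_a)-\bigwedge_a(du_a+m\,dx_a).$$
This form differs from $m^3\Phi$ by a combination of the terms $dx_a\wedge\alpha_b\wedge\theta_e$ and $dx_a\wedge\alpha_b\wedge\alpha_e$, with $\{a,b,e\}=\{1,2,3\}$.

Now $dx_a\wedge\alpha_b$ is an integrable $2$-form of mean zero on a $2$-torus. So it equals $d\lambda$ for an integrable $1$-form $\lambda$ on that torus, and
$$d\lambda\wedge\theta_e=d(\lambda\wedge\theta_e)+\lambda\wedge d\theta_e.$$
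Hence all the extra terms are cohomologous to $3$-forms pulled back from $\mathbb T^3$. Such forms are exact on $M_1$, because $dx_1\wedge dx_2\wedge dx_3=-d(\theta_1\wedge dx_1)$. The class of $\Sigma_q$ is therefore $m^3[V_0]=8q^6[V_0]$. ∎

*Proof of Theorem 8.* Let $h$ be the integral class of $\Sigma_1$, and let $L$ be either the volume or $L_*$. By Lemma 10, $L\ge\omega$, with equality on the support of $V_0$. So $\beta_L(kh)=k\langle[\omega],h\rangle$, and
$$e_L(k):=\beta^{\mathbb Z}_L(kh)-\beta_L(kh)=\inf_{\Sigma\in kh}A_{L-\omega}(\Sigma).$$

Every integral cycle $\Sigma$ in $kh$ has mass at least $k\|h\|\ge k$. Lemmas 10 and 11 give the lower bound for $L_*$ at once. For the volume, we also use the Cauchy–Schwarz inequality:
$$A_{1-\omega}(\Sigma)\ge cA_{\tau^2}(\Sigma)\ge c\,\frac{A_\tau(\Sigma)^2}{\mathbf M(\Sigma)}\ge c\,\mathbf M(\Sigma)^{1-1/n}\ge c\,k^{1-1/n}.$$

The integral class of $\Sigma_q$ differs from $q^{2n}h$ by a torsion class, which can be corrected by a cycle of bounded mass. So Lemmas 10 and 12 give both upper bounds for $k=q^{2n}$.

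Finally, $e_L$ is nonnegative and subadditive. Writing a general $k$ in base $b=2^{2n}$, we get
$$e_L(k)\le b\sum_{b^i\le k}e_L(b^i).$$
Each $b^i$ is of the form $q^{2n}$, and summing the geometric series gives the upper bounds for all $k$. ∎
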